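\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\inst}[3]{\langle #1\mid #2\mid #3\rangle}
\DeclareMathOperator{\opt}{OPT}

\title{Truthful Scheduling Beyond Threshold Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic truthful mechanisms that schedule $m$ tasks on $n$ unrelated
machines with a finite approximation ratio for the makespan. The characterization
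conjectured by Christodoulou, Koutsoupias and Vidali [ESA'08] predicts that they are all
threshold mechanisms, which offer each machine a separate price for each task. We show
that this is false. For all $n\geq 11$, $m\geq 2$ and $\eps>0$ we construct a truthful
mechanism that gives every task to a machine within a factor $1+\eps$ of the fastest, and
whose prices are non-additive on an open set of inputs. We also show that a part of the
prediction holds for every $n$: after passing to a tie-free limit of the mechanism, a
machine's prices are additive on the tasks for which she has a single competitor, of
positive cost. This yields the Nisan--Ronen lower bound, up to a factor $1-\eps$, with
only $\lceil n/\eps\rceil$ tasks (for $\eps\leq 1/2$), and a lower bound of $2(n+1)/3$
with $2n-1$ tasks.
\end{abstract}

\section{Introduction}\label{sec:intro}

Since the work of Nisan and Ronen~\cite{NR01}, scheduling unrelated machines has been the
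standard test of what truthful mechanisms can achieve. Each of $n$ machines privately
knows how long she needs for each of $m$ tasks. A mechanism collects these numbers,
assigns all tasks, and pays the machines so that none of them gains by lying. Its aim is
a small makespan. The VCG mechanism gives each task to a fastest machine, and has
approximation ratio $\min\{n,m\}$.

Nisan and Ronen proved a lower bound of $2$ for deterministic mechanisms and conjectured
that the truth is $n$. The bound was raised to $2.414$~\cite{CKV09}, to
$2.618$~\cite{KV13}, and then to $2.755$ by Giannakopoulos, Hammerl and
Po\c{c}as~\cite{GHP20}, whose instances have $2n-1$ tasks. Bounds of $3$~\cite{DS20} and
$1+\sqrt{n-1}$~\cite{CKK21} followed. Christodoulou, Koutsoupias and
Kov\'acs~\cite{CKK23} finally proved the conjecture, using instances with a very large
number of tasks between every two machines.

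Behind these bounds lies a more basic question: \emph{which mechanisms are truthful?} For
unrestricted valuations the answer is Roberts' theorem~\cite{Rob79}, which leaves only
the affine minimizers. Scheduling also admits \emph{threshold mechanisms}, in which a
machine gets a task when her bid for it is below a price that depends only on the other
machines. For two machines, Dobzinski and Sundararajan~\cite{DS08} and Christodoulou,
Koutsoupias and Vidali~\cite{CKV08} showed that a finite approximation ratio forces a
threshold mechanism, apart from degenerate inputs. The latter authors conjectured that,
for any number of machines, every decisive truthful mechanism splits the tasks into
groups, each allocated by an affine minimizer or by a threshold mechanism. (A mechanism
is \emph{decisive} if each machine can obtain any bundle by a suitable bid, possibly
negative.) Kov\'acs and Vidali~\cite{KV15} later found one more class, the
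player-grouping minimizers. These give all tasks to one group of machines, so their
ratio is unbounded if there are several groups. An affine minimizer with a finite ratio
is itself a threshold mechanism. Thus the prediction that matters for approximation
remained standing: \emph{a truthful mechanism with a finite ratio is a threshold
mechanism.}

The picture is different in related models. When the tasks are the edges of a graph
\emph{known in advance}, and only the endpoints of an edge may run it, there are good
mechanisms with non-additive prices~\cite{CKK21g}. For fractional mechanisms the optimal
ratio was recently shown to be $(n+1)/2$~\cite{ACKKS26,WXZ26}, and the same holds for
truthfulness in expectation when $n\geq3$~\cite{Li26}. These lower bounds allow
arbitrarily many tasks. All mechanisms in the present paper are deterministic.

\subsection{Our Results and Techniques}\label{sec:results}

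Our main result (\cref{th:main}) refutes the prediction. For $n\geq 11$ machines and
$m\geq 2$ tasks we give an explicit, piecewise linear, decisive and truthful mechanism
that is not a threshold mechanism. It assigns every task to a machine within a factor
$1+\eps$ of the fastest, so it has the guarantees of VCG up to that factor. Its prices
are non-additive on an open set, so the example cannot be dismissed as an effect of
tie-breaking. We do not know the least number of machines for which such a mechanism
exists.

Our second result (\cref{th:graph}) recovers the prediction on the instances used in
lower bounds, for any number of machines. Every mechanism with a finite ratio has a
tie-free limit, with no larger ratio, in which a machine's prices are additive on the
tasks for which she has a single competitor, of positive cost. This replaces the Box
Theorem of~\cite{CKK23} and needs no additional tasks. As a consequence
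(\cref{th:lower}), $K(n-1)+1$ tasks force a ratio of $1+\frac{K}{K+1}(n-1)$.
\Cref{tab:bounds} shows our bounds for instances of the size used in~\cite{GHP20}.

\begin{table}[t]
\centering
\begin{tabular}{lcccccccc}
\toprule
$n$ & 3 & 4 & 5 & 6 & 7 & 8 & \dots & $n\to\infty$\\
\midrule
\cite{GHP20} & 2.414 & 2.618 & 2.711 & 2.739 & 2.746 & 2.750 & \dots & 2.755\\
This paper & 2.666 & 3.333 & 4 & 4.666 & 5.333 & 6 & \dots & $2(n+1)/3$\\
\bottomrule
\end{tabular}
\caption{Lower bounds for deterministic truthful mechanisms with $n$ machines and $2n-1$
tasks.}
\label{tab:bounds}
\end{table}

Both results start from one observation about two tasks. Compared with additive prices,
a non-additive menu makes a machine either \emph{drop} tasks or \emph{pick up} tasks.
Whatever one machine drops, another must pick up. Her menu is then non-additive too,
which disturbs the other task, and so on. A mechanism exists only if this chain can be
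closed. We close it after twenty steps, by placing the bends of all menus on a common
affine subspace. The steps are complementary pivots, as in the theory of linear
complementarity~\cite{CPS92}, and we order them like a Johnson counter so that they do
not interfere.

For \cref{th:graph} we show that three machines cannot close the chain. The main step is
that a low enough bid always wins a task, however large the other tasks are. Its proof
combines the usual monotonicity argument (compare~\cite[Lemma~1]{GHP20}) with a parity
argument on a cube, of the kind used for impartial nominations by Holzman and
Moulin~\cite{HM13}. Related properties of zero bids are obtained in~\cite{ACKKS26,Li26}
by padding an instance with unboundedly many tasks. The star instances of \cref{th:lower}
and its final count follow~\cite{CKK23}, and the dummy task comes from~\cite{CKV09}.

\section{Notation and Preliminaries}\label{sec:prelims}

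\subsection{Unrelated Machine Scheduling}

An instance is a matrix $t\in\R_{\geq0}^{n\times m}$, where $t_{ij}$ is the cost, or
\emph{bid}, of machine $i$ for task $j$. We write $M$ for the set of tasks, $t_i$ for
row $i$, $t_{-i}$ for the other rows, and $t_i(S)=\sum_{j\in S}t_{ij}$. The matrix
$t[ij\gets x]$ is $t$ with entry $(i,j)$ replaced by $x$. An allocation partitions $M$
into bundles $S_i$, one per machine. Its makespan is $\max_i t_i(S_i)$, and $\opt(t)$ is
the least possible makespan. A \emph{mechanism} maps each instance to an allocation and
to payments. It has \emph{ratio} $\rho$ if its makespan never exceeds $\rho\opt(t)$.

\subsection{Truthfulness and Menus}

A mechanism is \emph{truthful} if, whatever the others report, each machine maximizes
her payment minus her true cost by reporting her true row. Equivalently, machine $i$
faces a \emph{menu} of payments for bundles that depends only on $t_{-i}$, and receives
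a bundle that is best for her.

\begin{definition}
A \emph{threshold mechanism} has prices $p_{ij}(t_{-i})$ such that machine $i$ gets task
$j$ if $t_{ij}<p_{ij}(t_{-i})$, and does not get it if $t_{ij}>p_{ij}(t_{-i})$.
\end{definition}

Consider two tasks $a$ and $b$. Up to a constant, any menu with finite payments pays $0$
for the empty bundle and $\sum_{j\in S}p_j-\delta$ for $S\neq\emptyset$. We call this
the menu $(p_a,p_b,\delta)$. It is \emph{additive} if $\delta=0$. For bids $(u,v)$ put
$u'=u-p_a$ and $v'=v-p_b$. The machine receives a bundle with the smallest of the
following scores:
\begin{equation}\label{eq:scores}
\{a,b\}:\ u'+v',\qquad \{a\}:\ u',\qquad \{b\}:\ v',\qquad \emptyset:\ -\delta.
\end{equation}

We describe non-additive menus by line segments. For $x,\xi\in\R^2$, write
$x\succ_a\xi$ if $x_a=\xi_a$ and $x_b>\xi_b$, and write $x\succ_b\xi$ if $x_b=\xi_b$ and
$x_a>\xi_a$. Let $I$ be a bounded open segment of slope $+1$ or $-1$, whose projection
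on either axis has length $d>0$. Its \emph{arms} are
\[
I^j=\{x: x\succ_j\xi\text{ for some }\xi\in I\},\qquad j\in\{a,b\}.
\]
If the slope is $+1$, let $(p_a(I),p_b(I))$ be the coordinatewise infimum of $I$ and let
$\delta(I)=-d$. If it is $-1$, let $(p_a(I),p_b(I))$ be the coordinatewise supremum and
let $\delta(I)=d$.

\begin{lemma}\label{lem:segment}
Let a machine with bids $x\in\R^2$ face the menu $(p_a(I),p_b(I),\delta(I))$. Outside
finitely many lines her best bundle is unique, and the indicator that it contains task
$j$ equals
\[
\ind{x_j<p_j(I)}+\operatorname{slope}(I)\cdot\ind{x\in I^j}.
\]
If the slope is $+1$, every point $x$ of either arm has $x_a>p_a(I)$ and $x_b>p_b(I)$.
\end{lemma}

\begin{proof}
By symmetry let $j=a$. For slope $+1$ we have $I^a=\{0<u'<\min\{v',d\}\}$, which gives
the last claim. By~\eqref{eq:scores}, the machine gets $a$ if $u'<0$; if $u'>0$, she
gets it exactly when $u'<\min\{v',d\}$. For slope $-1$ we have
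$I^a=\{-d<u'<0,\ u'+v'>-d\}$. She does not get $a$ if $u'>0$; if $u'<0$, she gets it
exactly when $\min\{u',u'+v'\}<-d$.
\end{proof}

\section{A Non-Threshold Mechanism}\label{sec:mechanism}

Fix $n\geq 11$ and $\eps>0$, and let $H=1+\eps$. We first treat two tasks $a$ and $b$.
One machine, called machine $0$, will take tasks that nobody else wants. Ten others form
five pairs. Any remaining machines are called \emph{spare}.

\subsection{One pair of machines}

Call the machines of a pair $U$ and $V$. Let $\Pi$ be the set of all
$\xi=(\xi_U,\xi_V)$ of the form
\begin{equation}\label{eq:plane}
\xi_U=(1+x,\ 1+x+y),\qquad \xi_V=(1+2x+y,\ 1+y),\qquad 0<x,y<\eps/3.
\end{equation}
All these coordinates lie in $(1,H)$. A \emph{state} of the pair is an element
$(\sigma_U,\sigma_V)$ of $\{a,b\}^2$. The bids $(t_U,t_V)$ \emph{fit} this state if
$t_U\succ_{\sigma_U}\xi_U$ and $t_V\succ_{\sigma_V}\xi_V$ for some $\xi\in\Pi$. The pair
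runs through its states in four \emph{moves}, starting from its \emph{home} state
$(a,b)$:
\begin{equation}\label{eq:moves}
(a,b)\xrightarrow{\ V\ }(a,a)\xrightarrow{\ U\ }(b,a)\xrightarrow{\ V\ }(b,b)
\xrightarrow{\ U\ }(a,b).
\end{equation}
In each move one machine $i$, the \emph{mover}, changes her letter, while her partner
$k$ keeps her letter $\sigma_k$. Given the partner's bids, the \emph{segment} of the
move is
\[
I=\{\xi_i:\ \xi\in\Pi,\ t_k\succ_{\sigma_k}\xi_k\}.
\]
By definition, $t_i\in I^j$ exactly when the pair fits the state in which $i$ has letter
$j$ and $k$ has letter $\sigma_k$.

\begin{lemma}\label{lem:pair}
\begin{enumerate}
\item If $I$ is nonempty, it is an open segment. Its slope is $+1$ if the mover changes
from $b$ to $a$, and $-1$ if she changes from $a$ to $b$.
\item Bids that fit the home state fit no other state.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition $t_k\succ_{\sigma_k}\xi_k$ is one linear equation and one strict linear
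inequality in $(x,y)$. In the four moves of~\eqref{eq:moves} the equation fixes $x$,
$2x+y$, $x+y$ and $y$, respectively. By~\eqref{eq:plane}, the point $\xi_i$ then varies
with slope $+1$, $-1$, $-1$ and $+1$.

For the second point, the functions $f=t_{Ub}-t_{Ua}-t_{Vb}+1$ and
$g=t_{Va}-2t_{Ua}-t_{Vb}+2$ vanish on $\Pi$. Bids that fit $(a,b)$ exceed a point of
$\Pi$ exactly in the coordinates $t_{Ub}$ and $t_{Va}$, so $f>0$ and $g>0$. In the same
way, $g<0$ for $(a,a)$, and $f<0$ for $(b,a)$ and for $(b,b)$.
\end{proof}

\subsection{A cycle of twenty steps}

Index the pairs by $q\in\Z_5$. We arrange their moves in a cycle of \emph{steps}
$T\in\Z_{20}$: pair $q$ makes the four moves of~\eqref{eq:moves} at steps
\begin{equation}\label{eq:schedule}
4q,\qquad 4q+3,\qquad 4q+5,\qquad 4q+10.
\end{equation}
Exactly one move takes place at each step. This cycle is a fixed combinatorial object
and does not depend on the bids. Let $i_T$ be the mover of step $T$ and let $I_T$ be its
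segment. At even steps the mover changes from $b$ to $a$, and at odd steps from $a$ to
$b$. Hence $I_T$ has slope $(-1)^T$.

\begin{definition}
Step $T$ is \emph{live} at an instance $t$ if $I_T\neq\emptyset$, each of the four pairs
that do not move at $T$ fits its current state, and all spare machines bid more than $1$
on both tasks. Step $T$ \emph{reserves} task $j$ if it is live and
$t_{i_Tj}<p_j(I_T)$.
\end{definition}

Whether $T$ is live, and the segment $I_T$, depend neither on the bids of $i_T$ nor on
those of machine~$0$. If $T$ is live, then every machine other than these two bids more
than $1$ on both tasks.

Let $W_T$ be the set of instances where all five pairs fit the states they have between
steps $T$ and $T+1$, and the spare machines bid more than $1$. Let $j=a$ if $T$ is even
and $j=b$ if $T$ is odd. Between these two steps both $i_T$ and $i_{T+1}$ have letter
$j$, so
\[
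W_T=\{t: T\text{ is live},\ t_{i_T}\in I_T^j\}
   =\{t: T+1\text{ is live},\ t_{i_{T+1}}\in I_{T+1}^j\}.
\]
Thus the arms of consecutive steps cancel in pairs. For every instance and both tasks
$j$,
\begin{equation}\label{eq:cancel}
\sum_{T\text{ live}}(-1)^T\,\ind{t_{i_T}\in I_T^j}=0.
\end{equation}
The particular offsets in~\eqref{eq:schedule} are chosen to keep the steps from
interfering.

\begin{lemma}\label{lem:disjoint}
At every instance, no two live steps have the same mover, and each task is reserved by
at most one step.
\end{lemma}

We postpone the proof to \cref{sec:disjoint} and first use the lemma to build the
mechanism.

\subsection{The menus}

Let $s_{ij}=\min_{k\neq i}t_{kj}$ be the VCG price. A machine $i\neq0$ is offered the
menu $(p_{ia},p_{ib},\delta_i)$, where
\[
p_{ij}=\begin{cases}
p_j(I_T) & \text{if $1<t_{0j}<H$ and $i$ is the mover of a live step $T$,}\\
\min\{s_{ij},1\} & \text{if $1<t_{0j}<H$ and $i$ is the mover of no live step,}\\
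s_{ij} & \text{otherwise.}
\end{cases}
\]
We set $\delta_i=\delta(I_T)$ if $i$ is the mover of a live step $T$ and \emph{both}
bids of machine $0$ lie in $(1,H)$. Otherwise $\delta_i=0$. This is well defined by
\cref{lem:disjoint}. Machine $0$ is offered the additive menu with prices
\[
p_{0j}=\begin{cases}
\min\{s_{0j},1\} & \text{if $s_{0j}\leq 1$ or some step reserves $j$,}\\
\max\{s_{0j},H\} & \text{otherwise.}
\end{cases}
\]
No machine's menu depends on her own bids. All the sets and functions above are
described by finitely many linear inequalities. So there are finitely many hyperplanes
such that, on each cell of their complement, all menus are affine functions of $t$ and
each machine has one fixed, unique best bundle. We include the hyperplanes $t_{ij}=1$,
$t_{ij}=H$ and $t_{ij}=t_{kj}$ for $k\neq i$, and those on which some bid equals its
price or lies on an exceptional line of \cref{lem:segment}. An instance on none of these
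hyperplanes is \emph{generic}.

\begin{lemma}\label{lem:clear}
At a generic instance, each task $j$ belongs to the best bundle of exactly one machine,
and her bid for it is at most $H\min_k t_{kj}$.
\end{lemma}

\begin{proof}
We first show that exactly one machine has $t_{ij}<p_{ij}$.

\textbf{Case 1}: $t_{0j}<1$ or $t_{0j}>H$. Every machine $i\neq0$ has her VCG price. In
the first line of the definition of $p_{0j}$ we have $s_{0j}\leq H$, and in the second
we have $s_{0j}>1$. Either way, $t_{0j}<p_{0j}$ is equivalent to $t_{0j}<s_{0j}$. So
exactly the lowest bidder is below her price.

\textbf{Case 2}: $1<t_{0j}<H$, and the lowest bidder $k$ has $t_{kj}<1$. Then $k$ is
below her price, because $p_{kj}\geq\min\{s_{kj},1\}$. No machine other than $k$ can be
the mover of a live step. So all other machines have price $t_{kj}$, and they bid above
it.

\textbf{Case 3}: $1<t_{0j}<H$, and all bids for $j$ exceed $1$. A machine $i\neq0$ is
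below her price exactly when she is the mover of a step that reserves $j$. By
\cref{lem:disjoint} there is at most one such machine. Machine $0$ is below her price
exactly when there is none.

We now account for the terms $\delta_i$. They all vanish unless both bids of machine $0$
lie in $(1,H)$. If both do, then by \cref{lem:segment} the number of best bundles that
contain $j$ is
\[
\sum_i\ind{t_{ij}<p_{ij}}+\sum_{T\text{ live}}(-1)^T\ind{t_{i_T}\in I_T^j},
\]
and this equals $1$ by~\eqref{eq:cancel}.

A term of the second sum can be nonzero only if all bids exceed $1$. Hence in Cases~1
and~2 the task goes to the lowest bidder. In Case~3 it goes to machine $0$, to the mover
of a step that reserves it, or to a mover whose bids lie in the arm $I_T^j$. Each of
them bids less than $H$ for $j$, while the lowest bid exceeds $1$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
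For all $n\geq11$, $m\geq2$ and $\eps>0$ there is a deterministic truthful mechanism for
$n$ machines and $m$ tasks with the following properties.
\begin{enumerate}
\item Every task $j$ goes to a machine $i$ with $t_{ij}\leq(1+\eps)\min_k t_{kj}$. In
particular, the mechanism has ratio $(1+\eps)\min\{n,m\}$.
\item It is not a threshold mechanism. There are a machine $i$ and a nonempty open set
of reports $t_{-i}$ at which her menu is non-additive, and no threshold mechanism has
the same allocation almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
At a generic instance give each machine her best bundle of $a$ and $b$, with the payment
on her menu. This is an allocation by \cref{lem:clear}. To break ties, fix a positive
matrix $z$ that is parallel to none of the hyperplanes. For any $t$, the instances
$t+\lambda z$ lie in a single cell for all small $\lambda>0$. Define the outcome at $t$
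as the limit of their outcomes as $\lambda\downarrow0$. If $t$ and $t'$ differ only in
row $i$, then so do $t+\lambda z$ and $t'+\lambda z$. Hence the inequalities that
express truthfulness pass to the limit, and so does the bound of \cref{lem:clear}.
Allocate all other tasks by VCG and add up the payments. The makespan is at most
$H\sum_j\min_k t_{kj}\leq H\min\{n,m\}\opt(t)$.

For the second point fix an odd step $T$ and let $i=i_T$. The bids of a pair that fit a
given state form a nonempty open subset of $\R^4$, because the two coordinates on which
they agree with $\xi$ determine $(x,y)$. The bids of the partner of $i$ for which
$I_T\neq\emptyset$ form a nonempty open set as well. So there is a nonempty open set of
reports $t_{-i}$ at which $T$ is live and $t_0\in(1,H)^2$. We shrink it to avoid the
hyperplanes that do not involve $t_i$. On this set $\delta_i>0$. By~\eqref{eq:scores},
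for almost every $t_i$ with $p_{ia}-\delta_i<t_{ia}<p_{ia}$, machine $i$ gets $a$ if
$t_{ib}<1$ and does not get it if $t_{ib}>H$. No price for $a$ agrees with this almost
everywhere.
\end{proof}

The construction applies unchanged to negative bids. It is then decisive, since every
menu offers every bundle at a finite payment. So it also contradicts the conjecture
of~\cite{CKV08} in its original setting.

\subsection{Proof of \texorpdfstring{\cref{lem:disjoint}}{Lemma 3}}\label{sec:disjoint}

Give each step a word with one symbol per pair. The symbol is $*$ if the pair moves at
this step, $0$ if it is in its home state, and $1$ otherwise. A \emph{completion} of the
word replaces $*$ by $0$ or $1$, and we record it as the set of positions of its ones.
From~\eqref{eq:schedule} we get
\[
\begin{array}{c|cccc}
\text{step} & 0 & 1 & 2 & 3\\ \hline
\text{word} & {*}0011 & 1001{*} & 100{*}1 & {*}0001\\
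\text{completions} & \{3,4\},\ \{3,4,0\} & \{3,4,0\},\ \{3,0\}
 & \{3,4,0\},\ \{4,0\} & \{4,0\},\ \{4\}
\end{array}
\]
Adding $4$ to the step adds $1$ to all positions, modulo $5$. The four sets $\{3,4,0\}$,
$\{4,0\}$, $\{3,0\}$ and $\{4\}$ have twenty distinct shifts in total. The first set is
a completion of steps $0,1,2$ only, and the second of steps $2,3,4$ only. Each of the
last two is a completion of a single step. Thus two different steps with a common
completion lie in a set of the form $\{2k,2k+1,2k+2\}$.

Suppose that $T\neq T'$ are both live. By the second point of \cref{lem:pair}, their
words agree wherever neither has a $*$, so they have a common completion. Hence they are
at most two steps apart, and one of them, say $T$, is even. By~\eqref{eq:schedule}, a
pair that moves at an even step makes no other move within two steps of it. So $T$ and
$T'$ have different movers. Moreover, since $T'$ is live, the pair of $i_T$ fits its
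state just before or just after step $T$. Thus $t_{i_T}$ lies in an arm of $I_T$. This
segment has slope $+1$, so by \cref{lem:segment} step $T$ reserves neither task. \qed

\section{Graph Instances and a Lower Bound}\label{sec:lower}

The mechanism above uses many machines that compete for the same two tasks. We now show
that non-additive prices disappear when a machine has only one competitor per task. Here
$n\geq2$ and $m$ are arbitrary.

\subsection{Regular mechanisms}

It is convenient to allow infinite costs and to remove ties. Let
$D_{ij}\subset(0,\infty)$ be countable dense sets. In this section an \emph{instance} is
a matrix with $t_{ij}\in D_{ij}\cup\{0,\infty\}$ and a finite entry in each column.
Whenever we choose a positive finite bid, it is taken from the relevant set $D_{ij}$. A
column is \emph{positive} if it has no zero; it may contain $\infty$. A task is a
\emph{dummy} of machine $i$ if all other machines bid $\infty$ for it.

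We write the menu of machine $i$ as a nondecreasing function $C_i:2^M\to[0,\infty]$ with
$C_i(\emptyset)=0$, which depends only on $t_{-i}$. The value $C_i(Q)$ is the payment
that she forgoes by refusing the tasks in $Q$. Her \emph{critical bid} for task $j$ is
\begin{equation}\label{eq:critical}
\theta_{ij}(t)=\min_{S\not\ni j}\bigl(t_i(S)+C_i(M\setminus S)\bigr)
-\min_{S\ni j}\bigl(t_i(S\setminus\{j\})+C_i(M\setminus S)\bigr).
\end{equation}
It does not depend on $t_{ij}$, but it may depend on her other bids.

\begin{definition}\label{def:regular}
A \emph{regular mechanism of ratio $\rho<\infty$} consists of sets $D_{ij}$, menus and
an allocation rule with the following properties.
\begin{itemize}
\item[(R1)] The bundle of machine $i$ minimizes $t_i(S)+C_i(M\setminus S)$. The makespan
is at most $\rho\opt(t)$, and $C_i(Q)\leq m\rho\sum_{j\in Q}\min_{k\neq i}t_{kj}$.
\item[(R2)] If $t_{ij}\in D_{ij}$, then $t_{ij}\neq\theta_{ij}(t)$.
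\item[(R3)] For each entry $(l,b)$ there is a sequence $\eps_\nu\to0$ in $D_{lb}$ such
that, for every instance $t$, every $i\neq l$ and every $j$ with $t_{ij}\in D_{ij}$, we
have $\inf_\nu|t_{ij}-\theta_{ij}(t[lb\gets\eps_\nu])|>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:regular}
If some truthful mechanism on $\R_{\geq0}^{n\times m}$ has ratio $\rho<\infty$, then
there is a regular mechanism of ratio $\rho$ for the same $n$ and $m$.
\end{lemma}

The regular mechanism is a limit of restrictions of the given one, and no continuity or
measurability is assumed. The proof is in \cref{sec:regular}. Until then we fix a
regular mechanism.

By (R1), the second minimum in~\eqref{eq:critical} is finite. Machine $i$ gets $j$ if
$t_{ij}<\theta_{ij}$, and does not if $t_{ij}>\theta_{ij}$. Unless $j$ is her dummy,
$\theta_{ij}$ is finite, nonnegative and $1$-Lipschitz in each of her other finite bids.
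We also have the following form of monotonicity.
\begin{itemize}
\item[(MON)] If a machine lowers bids for tasks that she gets and raises bids for tasks
that she does not get, then her allocation is unchanged on every task for which her new
bid is positive.
\end{itemize}
Indeed, her old bundle remains a minimizer, and by (R2) two minimizers can disagree only
on tasks for which she bids $0$.

Fix two tasks $a,b$ with positive columns. We say that machine $i$ \emph{claims} $a$ if
she gets $a$ in $t[ib\gets0]$. This does not depend on $t_{ib}$. It remains true if
$t_{ia}$ decreases and, by (R2), if $t_{ia}$ increases slightly. She \emph{drops} $a$ if
she claims it but does not get it, and she \emph{picks} $a$ if she gets it without
claiming it. The same terms apply with $a$ and $b$ exchanged.

If neither task is her dummy, then minimizing over her other tasks leaves a menu
$(p_a,p_b,\delta)$ as in~\eqref{eq:scores}. Her critical bid for $a$ is $p_a$ when
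$t_{ib}=0$, and $p_a-\delta$ when $t_{ib}=\infty$. So she claims $a$ exactly when
$u'<0$. From (MON) and~\eqref{eq:scores} we obtain:
\begin{itemize}
\item[(C1)] A machine that gets $b$ gets $a$ if and only if she claims $a$. In
particular, she neither drops nor picks if one of the two tasks is her dummy.
\item[(C2)] A machine that drops $a$ gets neither task. She drops both tasks after
changing her bid for $b$ so that $-\delta-u'<v'<0$.
\item[(C3)] A machine picks $a$ if and only if $0<u'<\min\{v',-\delta\}$.
\end{itemize}

\subsection{Low bids win}

\begin{lemma}\label{lem:cube}
Let columns $a,b$ of $t$ be positive, and let $E$ be the set of machines with a finite
bid for $a$. Call an instance $s$ a variant of $t$ if it differs from $t$ only in column
$b$ and this column is positive. Suppose that for every variant $s$ and all distinct
$i,l\in E$, machine $i$ does not get $b$ in $s[lb\gets\eps]$ once $\eps>0$ is small
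enough. Then exactly one machine claims $a$ in $t$.
\end{lemma}

\begin{proof}
Only machines in $E$ can claim $a$, and the case $|E|=1$ is trivial. Let $s$ be a
variant, let $l\in E$, and put $s^\nu=s[lb\gets\eps_\nu]$ with $\eps_\nu$ from (R3). We
show that, for large $\nu$, each machine claims $a$ in $s^\nu$ if and only if she gets
it. Then $s^\nu$ has exactly one claimant.

For machine $l$ this follows from (R2) at $s[lb\gets0]$ and the Lipschitz property. For
$i\in E\setminus\{l\}$, (R3) gives $\mu>0$ with
$|t_{ia}-\theta_{ia}(s^\nu[ib\gets0])|>\mu$ for all $\nu$. Choose
$0<\gamma<\min\{\mu,s_{ib}\}$. Then $i$ claims $a$ if and only if she gets it in
$s^\nu[ib\gets\gamma]$. For large $\nu$ she does not get $b$ there, by the hypothesis.
So by (MON), raising $\gamma$ to $s_{ib}$ does not affect whether she gets $a$.

Number $E$ as $1,\dots,d$. For $L\subseteq E$ let $t^L$ be $t$ with $t_{lb}$ replaced by
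$\gamma_l$ for each $l\in L$. By the above, we can choose $\gamma_1,\dots,\gamma_d>0$ in
this order so that every $t^L$ with $L\neq\emptyset$ has exactly one claimant. Indeed,
the choice of $\gamma_l$ has to serve only the finitely many sets $L$ with largest
element $l$. Since the claim of $i$ does not depend on her own bid for $b$,
\[
\sum_{L\subseteq E}(-1)^{|L|}\sum_{i\in E}\ind{i\text{ claims $a$ in }t^L}=0.
\]
The nonempty sets $L$ contribute $-1$ in total, so $L=\emptyset$ contributes $1$.
\end{proof}

\begin{lemma}\label{lem:low}
If column $b$ of $t$ is positive, then every machine $l$ gets $b$ in $t[lb\gets\eps]$
for all sufficiently small $\eps>0$.
\end{lemma}

\begin{proof}
Fix $b$. The \emph{weight} of an instance is the number of finite entries in its
positive columns other than $b$. Take a counterexample $(t,l)$ of least weight. Then $l$
does not get $b$ at any positive bid. The weight is not $0$, since otherwise
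$\opt(t[lb\gets\eps])\leq\eps$ and the ratio forces $b$ to go to $l$. So there is a
positive column $a\neq b$. By minimality:
\begin{itemize}
\item[($*$)] The lemma holds for every instance that agrees with $t$ outside columns
$a,b$, and whose column $a$ has a zero or has fewer finite entries than that of $t$.
\end{itemize}
To \emph{retire} a machine means to set her bid for $a$ to $0$ if she gets $a$, and to
$\infty$ otherwise. By (MON), this does not change whether she gets $b$.

Let $t^\nu=t[lb\gets\eps_\nu]$ with $\eps_\nu$ from (R3). After passing to a
subsequence, one machine $k\neq l$ gets $b$ in every $t^\nu$. If $t_{la}$ were finite,
retiring $l$ would leave her without $b$ and produce one of two possible columns $a$.
This contradicts ($*$) for large $\nu$. Retiring $k$ gives the same contradiction if
$t_{ka}$ is finite. So $t_{la}=t_{ka}=\infty$.

Let $\beta=t_{kb}$, and let $(p_a^\nu,p_b^\nu,\delta^\nu)$ be the menu of $k$ in
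$t^\nu$. Fix $0<\beta'<\beta/2$. By ($*$), for large $\nu$ machine $l$ gets $b$ when $k$
bids $(0,\beta')$. Thus $p_b^\nu\leq\beta'$. Since $k$ gets $b$ with bids
$(\infty,\beta)$, we have
\[
\beta/2<\beta-p_b^\nu<-\delta^\nu.
\]
The numbers $p_a^\nu$ are bounded, by (R1). So along a further subsequence there is a
fixed bid $u$ with $0<u-p_a^\nu<\beta/2$. By (C3), machine $k$ picks $a$ in
$s^\nu=t^\nu[ka\gets u]$.

Each $s^\nu$ satisfies the hypothesis of \cref{lem:cube}. To see this, let $i\neq i'$
have finite bids for $a$, and suppose that in some variant $i$ gets $b$ for arbitrarily
small bids of $i'$. Retire $i$ and then $i'$. Machine $i'$ still does not get $b$. There
are four possible outcomes for column $a$, and each has a zero or has one finite entry
fewer than in $t$. This contradicts ($*$).

Hence some machine $h$ claims $a$ in $s^\nu$, and we may assume that she is the same for
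all $\nu$. She is neither $k$ nor $l$. By (R3) and the Lipschitz property, there is a
fixed $0<\gamma<t_{hb}$ such that $h$ gets $a$ in every $s^\nu[hb\gets\gamma]$. For
large $\nu$ she does not get $b$ there: otherwise she would keep it after retiring,
whereas ($*$) gives it to $l$. By (MON), she keeps $a$ when $\gamma$ is raised to
$t_{hb}$. But in $s^\nu$ task $a$ goes to $k$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:claim}
\begin{enumerate}
\item If columns $a$ and $b$ are positive, then exactly one machine claims $a$.
\item Let column $a$ be positive, with finite entries exactly in two rows $r,l$, and let
column $b$ have no zero outside these rows. Then the same machine claims $a$ for all
positive values of $t_{rb},t_{lb}$. She gets $a$ whenever exactly one of these two
entries is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cref{lem:low}, the hypothesis of \cref{lem:cube} always holds. In the second point,
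the claim of $r$ does not depend on $t_{rb}$. It does not depend on $t_{lb}$ either,
because she claims exactly when $l$ does not. The last assertion follows from the
definition of a claim.
\end{proof}

\subsection{Additivity}

\begin{theorem}\label{th:graph}
In a regular mechanism, fix a machine $r$ and the bids of all other machines. Let $J$ be
a set of tasks, each of which has exactly one finite bid outside row $r$, and let these
bids be positive. Then the critical bids $\theta_{rj}$, $j\in J$, do not depend on the
bids of $r$ for the tasks in $J$.
\end{theorem}

\begin{proof}
It suffices to show that, for distinct $a,b\in J$ and any bids of $r$ on the other
tasks, her menu for $a,b$ has $\delta=0$. Suppose not. Let her bid $\infty$ for $b$ and
strictly between $p_a$ and $p_a-\delta$ for $a$. Then she drops or picks $a$. By
\cref{lem:claim}, her competitor for $a$ does the opposite. By (C1), task $b$ is
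therefore the dummy of a third machine.

Rename these machines, and write $\inst{u_1,v_1}{u_2,v_2}{u_3,v_3}$ for their bids on
$a,b$. All other entries stay fixed. We have found an instance
\[
\inst{\infty,v_1}{u_2,\infty}{u_3,\infty}
\]
in which machine $2$ drops $a$ and machine $3$ picks it. We construct an instance in
which nobody claims $a$. We use \cref{lem:claim} throughout.

\textbf{Step 1.} By (C2), choose $v_2$ so that machine $2$ drops both tasks in
$\inst{\infty,v_1}{u_2,v_2}{u_3,\infty}$. Then machine $1$ picks $b$. Let
$(p_a,p_b,\delta)$ now denote her menu, and let $\mu=v_1-p_b$, so that $0<\mu<-\delta$.
Choose $u_1^-\in(p_a,p_a+\mu)$. In
\[
A=\inst{u_1^-,\infty}{u_2,v_2}{u_3,\infty}
\]
machine $1$ picks $a$. Machine $2$ gets $b$ but not $a$, so she does not claim $a$.
Hence \emph{machine $3$ claims $a$ in $A$.}

\textbf{Step 2.} Let $(p'_a,p'_b,\delta')$ be the menu of machine $3$ in the initial
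instance, and let $\mu'=u_3-p'_a$, so that $0<\mu'<-\delta'$. Choose
$u_3^+\in(u_3,u_3+\mu')$ so close to $u_3$ that her claim in $A$ persists at $u_3^+$.
Choose $v_3$ with
\[
\mu'<v_3-p'_b<\min\{u_3^+-p'_a,\,-\delta'\}.
\]
By (C3), she picks $a$ in $P=\inst{\infty,v_1}{u_2,\infty}{u_3,v_3}$, and she picks $b$
if $u_3$ is replaced by $u_3^+$. In the latter instance machine $1$ drops $b$. By (C2),
choose $u_1$ so that she drops both tasks in
\[
B=\inst{u_1,v_1}{u_2,\infty}{u_3^+,v_3}.
\]
In particular \emph{machine $1$ claims $a$ in $B$}, and machine $3$ picks $b$ there.

\textbf{Step 3.} Let $(p''_a,p''_b,\delta'')$ be the menu of machine $3$ in $B$. Only
machines $1$ and $3$ have finite bids for $b$, so the second point of \cref{lem:claim}
and the density of $D_{3b}$ give $p''_b=p'_b$. Since she picks $b$,
\[
\mu'<v_3-p''_b<\min\{u_3^+-p''_a,\,-\delta''\},
\]
and hence $u_3>p''_a$. So in $\inst{u_1,v_1}{u_2,\infty}{u_3,v_3}$ she claims neither
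task and picks one of them. Suppose it is $b$. Then machine $1$ drops $b$ and gets
neither task. By (MON) she does not get $b$ in $P$ either, which is impossible because
machine $3$ gets only $a$ there. Thus machine $3$ picks $a$, and by (C3) she still does
in $\inst{u_1,v_1}{u_2,\infty}{u_3,\infty}$. There machine $1$ gets $b$ but not $a$, so
the claimant of $a$ is machine $2$. Hence \emph{machine $2$ claims $a$ in}
\[
F=\inst{u_1,v_1}{u_2,v_2}{u_3,\infty}.
\]

\textbf{Step 4.} In $F$, machine $1$ faces the menu of Step~1. She gets at least one of
the two tasks, since $\mu<-\delta$. If machine $2$ got $b$, she would get both tasks by
(C1). So machine $1$ gets $b$, and she picks it because $\mu>0$. By (C3),
$u_1>p_a+\mu>u_1^-$.

\textbf{Step 5.} Consider $\inst{u_1,v_1}{u_2,v_2}{u_3^+,v_3}$. By Step~1 and the choice
of $u_3^+$, machine $3$ claims $a$ in $\inst{u_1^-,\infty}{u_2,v_2}{u_3^+,v_3}$. So
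machine $1$ does not claim it there, nor after changing her bids to $(u_1,v_1)$. Machine
$2$ does not claim $a$ in $B$, nor after changing her bid for $b$ to $v_2$. Machine $3$
does not claim $a$ in $F$, nor after changing her bids to $(u_3^+,v_3)$. Thus nobody
claims $a$, contrary to \cref{lem:claim}.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
Let $n\geq2$ and $K\geq1$ be integers. Every deterministic truthful mechanism for $n$
machines and $m\geq K(n-1)+1$ tasks has approximation ratio at least
$1+\frac{K}{K+1}(n-1)$. In particular, the ratio is at least $(1-\eps)n$ if
$0<\eps\leq1/2$ and $m\geq n/\eps$. If $m\geq2n-1$, it is at least $2(n+1)/3$.
\end{theorem}

\begin{proof}
By \cref{lem:regular} it suffices to consider a regular mechanism of ratio
$\rho=1+\gamma$. We show that
\begin{equation}\label{eq:lower}
\gamma\,(2c+K+1)\geq(n-1)(2c+K)\qquad\text{for every $c\geq0$ with $c\gamma\leq c+1$.}
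\end{equation}
Set aside one task $j_0$ and $n-1$ blocks of $K$ tasks. Any further tasks are fixed
dummies of cost $0$, and we ignore them. Fix $\eta>0$ and bids
$z_{ij}^k\in(c+k,\,c+k+\eta)$ for $k=1,\dots,K$.

A \emph{configuration} makes one machine $r$ the root, assigns the others bijectively to
the blocks as their leaves, and numbers the tasks of each block by the \emph{levels}
$1,\dots,K$. In its instance the root bids $0$ on $j_0$ and on all blocks. A leaf $l$
bids $z_{lj}^k$ for the task $j$ of level $k$ in her block. All other bids are $\infty$.
Let $\psi_j$ be the root's critical bid for the block task $j$. It is positive by
\cref{lem:low}.

Fix a level $k$. Let the root bid just below $\psi_j$ for every task $j$ of that level,
and about $c+k$ for her dummy $j_0$. By \cref{th:graph} and (MON), she gets all these
tasks. Giving the tasks of level $k$ to the leaves yields a makespan of at most
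$c+k+\eta$. Therefore
\begin{equation}\label{eq:upper}
\sum_{j\text{ of level }k}\psi_j\leq\gamma\,(c+k)+\rho\eta.
\end{equation}

Now choose the configuration uniformly at random, and fix a block task $j$. Condition on
the leaves and the levels of the other blocks. Two machines $r,l$ remain. Each is
equally likely to be the root, and the level of $j$ is uniform. In every column other
than $j$, exactly one of $r,l$ bids zero, and nobody else does. Apply the second point
of \cref{lem:claim} to one such column at a time. It shows that, for positive finite
bids $(t_{rj},t_{lj})$, the winner of $j$ does not depend on which of the two machines
holds each zero, or on what the other one bids there.

Suppose that $r$ is the root and bids $u>\psi_j$, so that $l$ gets $j$ at her bid
$v>c+1$. Give all the zeros to $l$, with $r$ bidding $\infty$ on those tasks. Then raise
the bid of $l$ for her dummy $j_0$ to just below $u$. She keeps $j$, while the optimum
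is at most $u$. So $v+u\leq\rho u$, that is, $\gamma u\geq c+1\geq\gamma c$. It follows
that $\psi_j\geq c$.

Let $N(r,k)$ be the number of levels $k'$ for which $r$ wins $j$ at the bids
$(z_{rj}^{k'},z_{lj}^k)$, and define $N(l,k)$ symmetrically. If $r$ is the root and $j$
has level $k$, then $\psi_j\geq c+N(r,k)$. Each of the $K^2$ pairs of levels has one
winner, so $\sum_k\bigl(N(r,k)+N(l,k)\bigr)=K^2$. Hence $\mathbb{E}[\psi_j]\geq c+K/2$.
Sum~\eqref{eq:upper} over $k$, take expectations and let $\eta\to0$. This
proves~\eqref{eq:lower}.

The first bound is the case $c=0$, and the second follows with
$K=\lceil1/\eps\rceil-1$. For the third let $K=2$. If $\gamma\leq1$, then letting
$c\to\infty$ gives $\rho\geq n\geq2(n+1)/3$. Otherwise $c=1/(\gamma-1)$ gives
$3\gamma-1\geq2(n-1)$, which is the claim.
\end{proof}

\subsection{Proof of \texorpdfstring{\cref{lem:regular}}{Lemma 5}}\label{sec:regular}

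For the given mechanism and fixed $t_{-i}$, let $C_i(Q)$ be the largest payment that
machine $i$ can obtain, minus the largest payment that she can obtain with a bundle
disjoint from $Q$. Since costs are nonnegative, her bundle minimizes
$t_i(S)+C_i(M\setminus S)$. Let $X=\sum_{j\in Q}\min_{k\neq i}t_{kj}$. If she bids
$\tau>\rho X$ on $Q$ and $0$ elsewhere, then she gets no task of $Q$. Comparing her
bundle with $M$ gives $C_i(Q)\leq m\tau$. Hence $C_i(Q)\leq m\rho X$.

Let $J_1,J_2,\dots$ list all nondegenerate closed intervals with positive rational
endpoints. A \emph{label matrix} has entries in $\{0,\infty,J_1,J_2,\dots\}$ and no
column consisting only of $\infty$. For an integer $N\geq2$, draw independent numbers
$x_{ij}^r$, each uniform on $N$ equally spaced points that span $J_r$. Turn each label
matrix into a real matrix by reading $J_r$ in position $(i,j)$ as $x_{ij}^r$, and
$\infty$ as $N$. Record all the numbers $x_{ij}^r$ and, for each label matrix, the
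allocation and the menus of the given mechanism.

The record is a random point of a countable product of compact metric spaces, where menu
values lie in $[0,\infty]$. Each coordinate depends on finitely many discrete random
variables, so there is no issue of measurability. Along a subsequence of values of $N$,
the record converges in distribution. Draw a record from the limit distribution. Its
numbers $x_{ij}^r$ are independent and uniform on their intervals. So they are almost
surely distinct, the sets $D_{ij}=\{x_{ij}^r:r\geq1\}$ are dense, and the label matrices
are exactly the instances over these sets, with $\infty$ now read as infinity. We show
that (R1)--(R3) hold almost surely.

Fix a label matrix. For large $N$, no task is assigned to an entry labelled $\infty$.
This property, the inequalities of (R1), and the equality of menus for label matrices
that differ only in the machine's own row are closed conditions on the record. Each
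holds surely for large $N$, and so almost surely in the limit. There are countably many
of them.

Next let entry $(i,j)$ have label $J_r$, and compute $\theta_{ij}$ from the record
by~\eqref{eq:critical}. For each $N$ it is independent of $x_{ij}^r$. The event that
both minima are finite and $|x_{ij}^r-\theta_{ij}|<\mu$ is open, and it has probability
at most $2\mu/|J_r|+1/N$. By the portmanteau theorem, the limit distribution satisfies
\begin{equation}\label{eq:margin}
\Pr\bigl[\,|t_{ij}-\theta_{ij}(t)|<\mu\,\bigr]\leq2\mu/|J_r|.
\end{equation}
This gives (R2).

For (R3), fix $(l,b)$ and take labels $J_{r_\nu}\subset(0,1/\nu)$ for this entry.
Enumerate as $e=1,2,\dots$ all choices of a label matrix and an entry $(i,j)$ with
$i\neq l$ that is labelled by an interval. Given $\sigma>0$, use~\eqref{eq:margin} to
choose $\mu_e>0$ such that, for every $\nu$, the event
$|t_{ij}-\theta_{ij}(t[lb\gets x_{lb}^{r_\nu}])|<\mu_e$ has probability at most
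$\sigma2^{-e}$. Call $\nu$ \emph{good} if this event occurs for no $e$. Each $\nu$ is
good with probability at least $1-\sigma$. So, with probability at least $1-\sigma$,
infinitely many $\nu$ are good, and they give the sequence required in (R3). As $\sigma$
is arbitrary, (R3) holds almost surely. \qed

\end{document}
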